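# The Critical Constant for Detecting a Gaussian Changepoint without Spurious Estimates is √3

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent Gaussian observations with known variance and piecewise constant mean. Jang and Walther showed that overlapping confidence intervals detect a changepoint once its energy exceeds $C\sqrt{\log(n/\delta)}$ with $C>\sqrt2$, where $\delta$ is the distance to the nearest other changepoint. We show that point estimates cannot do the same if they must avoid spurious changepoints, in the sense of Verzelen et al., for every mean vector. For detecting one changepoint or a bounded number of them, with $\delta\le n^p$, $p<1$, and amid arbitrary nuisance changepoints, the critical constant is $\sqrt3$. This confirms a conjecture of Verzelen et al. and gives the exact constant. The lower bound comes from a cascade of segments whose lengths grow by a factor of five. The matching procedure has a finite sample guarantee and moves its estimates away from the changepoints on purpose. This cannot be avoided: we find the critical constant under every bound $\rho\delta$ on the localization error. It decreases from $2$ to $\sqrt3$ as $\rho$ grows, and first equals $\sqrt3$ at $\rho=5/4$.

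## 1 Introduction

### 1.1 Problem statement and motivation

We observe
$$Y_i=\mu_i+Z_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are i.i.d. $N(0,1)$ and $\mu\in\mathbb R^n$ is arbitrary. The changepoints $\tau_1<\dots<\tau_K$ are the indices $\tau$ with $\mu_\tau\ne\mu_{\tau+1}$, and we set $\tau_0=0$, $\tau_{K+1}=n$. Write $H(a,b)=ab/(a+b)$. The energy of $\tau_k$ and its distance to the nearest changepoint are
$$E_k=|\mu_{\tau_k+1}-\mu_{\tau_k}|\sqrt{H(\tau_k-\tau_{k-1},\,\tau_{k+1}-\tau_k)},\qquad \delta_k=(\tau_k-\tau_{k-1})\wedge(\tau_{k+1}-\tau_k).$$

The Lean Bonferroni Changepoint Detection (LBD) of Jang and Walther (2024) returns intervals that all contain a changepoint, with simultaneous confidence $1-\alpha$. Fix $p<1$. If the segments adjacent to $\tau_k$ have length at most $n^p$ and
$$E_k\ \ge\ C\sqrt{\log(n/\delta_k)}\tag{1}$$
with $C>\sqrt2$, then LBD detects $\tau_k$ with power tending to one. The constant $\sqrt2$ cannot be lowered.

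The intervals of neighboring changepoints may overlap, so they do not say where to cut the sequence. We ask whether the same power is available to a *segmentation*, that is, a finite set $\hat{\mathcal T}\subset(0,n)$ of estimated changepoints. We use the criteria of Verzelen et al. (2023, Section 1.5) and Pilliat et al. (2023, Section 1.1). The *cell* of $\tau_k$ is
$$V_k=\Big(\frac{\tau_{k-1}+\tau_k}2,\ \frac{\tau_k+\tau_{k+1}}2\Big],\qquad k=1,\dots,K .$$

- $\hat{\mathcal T}$ has *no spurious point* if each of its points lies in a cell and no cell contains two of them. It is *valid at level $\alpha$* if this holds with probability at least $1-\alpha$ for every $\mu\in\mathbb R^n$.
- $\hat{\mathcal T}$ *detects* $\tau_k$ if it has a point $x\in V_k$. It does so *with precision* $\rho\in(0,\infty]$ if in addition $|x-\tau_k|\le\rho\delta_k$. Thus $\rho=\infty$ is plain detection.

The *critical constant* for precision $\rho$ is the infimum of those $C$ for which a valid segmentation can detect, with precision $\rho$, any given changepoint that satisfies (1) and $\delta_k\le n^p$. The probability of detection must tend to one uniformly in $\mu$ and $k$. Nothing is assumed about the other changepoints.

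We allow real-valued estimates. Integer-valued estimates attain the same constants for changepoints whose $\delta_k$ is large, see Section 3.

### 1.2 Summary of key results

For $w\in[\frac12,1)$ put
$$\lambda_w=2(1-w+w^2),\qquad \sigma_w=\frac{(1-w)^2}{\lambda_w},\qquad \rho_w=\frac{1-w^4}{2w^2\lambda_w}.\tag{2}$$
As $w$ increases, $\lambda_w$ increases from $\frac32$ to $2$, while $\sigma_w$ decreases from $\frac16$ to $0$ and $\rho_w$ decreases from $\frac54$ to $0$. Theorems 3.1 and 3.2 show that for all $\alpha,p\in(0,1)$ the critical constant is
$$C(\rho)=\sqrt{2\lambda_w},\qquad\text{where $w$ solves }\ \rho_w=\rho\wedge\tfrac54 .\tag{3}$$

In particular, the critical constant for plain detection is $\sqrt3$. Hence no post-processing can turn the output of LBD into a valid segmentation while keeping its power. In the worst case a segmentation needs 50% more squared energy than a collection of intervals.

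Formula (3) also shows that detection and localization compete. We have $C(\frac12)\approx1.776$ and $C(\rho)\to2$ as $\rho\to0$. Moreover $C(\rho)>\sqrt3$ for every $\rho<\frac54$, which includes $\rho=1$. So a segmentation with optimal sensitivity must sometimes place its estimate farther from a changepoint than the nearest other changepoint is. Our procedure first locates a jump accurately and then shifts the estimate into the longer adjacent segment.

### 1.3 Literature survey and connections to existing work

The constant $\sqrt2$ for detecting an elevated segment against a zero background goes back to Arias-Castro et al. (2005) and Chan and Walther (2013). Verzelen et al. (2023) introduced the framework above and proved that (1) is the right condition up to the value of $C$. In their Section 6.3 they conjectured that the constant for segment detection, which is $\kappa=1$ in their normalization $\kappa=C/\sqrt2$, does not suffice for general changepoints.

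Jang and Walther (2024) conclude from the power of LBD that the two problems are equally hard. That conclusion concerns overlapping intervals. For segmentations, the setting in which the question was posed, our results show that the conjecture is true and that plain detection requires exactly $\kappa=\sqrt{3/2}$. Jang and Walther also pay a term $\sqrt{2\log N}$ for detecting $N$ changepoints at once. The effect studied here has a different cause, since it is present when $N=1$.

Other methods that report intervals include Fryzlewicz (2024) and the false discovery rate version of LBD due to Davis and Walther (2026). Their guarantees do not concern spurious point estimates.

Several of our tools are standard. Critical values that depend on the scale, and the averaging of likelihood ratios over disjoint blocks, are used as in Dümbgen and Spokoiny (2001). Constraints on partial sums of residuals appear in Davies and Kovac (2001) and Frick et al. (2014). Giving priority to small scales follows Baranowski et al. (2019) and Pilliat et al. (2023). The new ingredients are the shift and the cascade that shows it to be optimal.

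## 2 Shifted Triplet Segmentation (STS)

The procedure depends on the level $\alpha$, the precision $\rho$ and a slack $\epsilon>0$. We choose constants in the following order.

1. Take $w\in[\frac12,1)$ with $\rho_w<\rho$ and $\sqrt{2\lambda_w}<C(\rho)+\epsilon$. Write $\lambda=\lambda_w$ and $\sigma=\sigma_w$. For plain detection we can take $w=\frac12$.
2. Take $\gamma\in(0,1]$ and an integer $M\ge2$ such that
$$\big((1+\gamma)\sqrt\lambda+\gamma\big)\sqrt{\frac{2(1+\gamma)}{1-1/M}}\ \le\ C(\rho)+\epsilon .\tag{4}$$
3. Set $\eta=\min\{\gamma/100,\,(\rho-\rho_w)/2\}$ and $\zeta=\eta^2/(20M^3)$.
4. Take $B\ge4$ sufficiently large, depending only on the preceding constants.

For $0<x\le n$ define
$$c(x)=\sqrt{2(1+\gamma)\log(n/x)+B\log(e/\alpha)},\qquad \omega(x)=\sqrt x\,c(x).$$
The function $c$ is decreasing and $\omega$ is increasing.

We identify a vector with the step function on $(0,n]$ that equals its $i$th entry on $(i-1,i]$. An interval $I$ is *$t$-flat at height $\ell$* if $|\int_J(Y-\ell)|\le t$ for every interval $J\subset I$.

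### 2.1 Selecting triplets

For integers $0\le s<m<e\le n$ write $a=m-s$ and $b=e-m$. We call $m$ the midpoint and $h=H(a,b)$ the size of the triplet. Let $\ell_-$ and $\ell_+$ be the averages of $Y$ on $(s,m]$ and $(m,e]$. The triplet is a *candidate* if

(i) $a\vee b\le Mh$;

(ii) $|\ell_+-\ell_-|\sqrt h\ge(1+\gamma)\sqrt\lambda\,c(h)$;

(iii) $(s,m]$ and $(m,e]$ are $\zeta\omega(h)$-flat at heights $\ell_-$ and $\ell_+$, respectively.

Primes will denote the quantities belonging to another triplet. Two candidates with $m\le m'$ are *separated* if
$$m'-m\ge(1-\eta)(b\vee a').$$
We go through the candidates in order of increasing size, breaking ties in a fixed way. A candidate is *kept* if it is separated from all those kept earlier.

### 2.2 Shifting the estimates

The reason for shifting is the following. If $x<x'$ both lie in the cell of a changepoint $t$, then
$$\mu\text{ is constant on }(2x-t,\,t]\text{ and on }(t,\,2x'-t],\tag{5}$$
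where an interval with reversed endpoints is empty. To report both points, we must rule out (5) for every $t$.

The two windows in (5) are centered at the estimates. Suppose $x'$ sits exactly on a changepoint that has a short segment on its left and a long one on its right. A window that is centered at $x'$ and starts at the preceding changepoint covers little of the long segment, and it loses up to half of the squared energy. Moving $x'$ to the right recovers part of this loss. It also weakens the test against the next estimate, so the shift must be limited.

Consider a kept triplet. Let $G_-$ and $G_+$ be the distances from $m$ to the preceding and following kept midpoints, with value $\infty$ if there is none. Let $A_-$ be the largest number
$$A_-\le\min\{2h,\ m,\ G_-/(1-\eta)\}$$
for which $(m-A_-,m]$ is $\eta\omega(h)$-flat at height $\ell_-$. Define $A_+$ in the same way on the right, using $n-m$, $G_+$ and $\ell_+$.

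Then $A_-\ge a\wedge2h>h$ and $A_+\ge b\wedge 2h>h$. Since $a\vee b\ge2h$, at least one of $A_\pm$ equals $2h$. Define $\tilde a$, $\tilde b$ and $u$ as follows.

- If $A_-=A_+=2h$, set $\tilde a=\tilde b=2h$ and $u=0$.
- If $A_-<2h$, set $\tilde a=A_-$, define $\tilde b$ by $H(\tilde a,\tilde b)=h$, and set $u=\min\{\sigma\tilde b,\,2\rho_wh\}$.
- If $A_+<2h$, set $\tilde b=A_+$, define $\tilde a$ by $H(\tilde a,\tilde b)=h$, and set $u=-\min\{\sigma\tilde a,\,2\rho_wh\}$.

*Shifted Triplet Segmentation* reports the point $x=m+u/2$ for each kept triplet.

**Theorem 2.1.** *For every $n\ge2$, $\alpha\in(0,1)$ and $\mu\in\mathbb R^n$,*
$$\mathbb P_\mu(\text{STS has no spurious point})\ \ge\ 1-\alpha .$$

STS runs in polynomial time. Its purpose is to identify the critical constant, and we have not tuned its speed or its auxiliary constants for practical use.

## 3 STS attains the critical constant

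**Theorem 3.1.** *Let $\rho\in(0,\infty]$ and $\epsilon>0$. There are constants $B',\beta>0$, depending only on $\rho$ and $\epsilon$, such that the following holds for all $n$, $\alpha$ and $\mu$. Let $\mathcal S$ be any set of changepoints of $\mu$ that satisfy*
$$E_k\ \ge\ (C(\rho)+\epsilon)\sqrt{\log(n/\delta_k)}+B'\sqrt{\log(e/\alpha)} .\tag{6}$$
*Then, with probability at least $1-\alpha-\alpha\sum_{\tau_k\in\mathcal S}(\delta_k/n)^\beta$, STS has no spurious point and detects every changepoint in $\mathcal S$ with precision $\rho$.*

To obtain asymptotic power one, run STS at a level $\alpha_n\le\alpha$ that tends to zero slowly. If $C>C(\rho)+\epsilon$ and $\delta_k\le n^p$, then (1) implies (6) for large $n$. The theorem then gives simultaneous detection of any $n^{o(1)}$ such changepoints with probability tending to one.

If integer estimates are wanted, discard the triplets of size less than $1/\eta$ and round the reported points. Theorem 2.1 still holds, and Theorem 3.1 holds for changepoints with $\delta_k\ge2/\eta$. We verify this at the end of Appendix A.3.

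The next theorem shows that $C(\rho)$ cannot be improved.

**Theorem 3.2.** *Let $\rho\in(0,\infty]$, $0<C<C(\rho)$, $\alpha\in(0,1)$ and $0<\epsilon<1-\alpha$. There is an integer $N$ with the following property. Let $d_n\to\infty$ with $n/d_n\to\infty$, and let $\hat{\mathcal T}_n$ be any segmentations, possibly randomized, that are valid at level $\alpha$.*

*(a) For large $n$ there are mean vectors $\mu_n$ with exactly $N$ changepoints satisfying (1), such that*
$$\limsup_{n\to\infty}\ \mathbb P_{\mu_n}\big(\hat{\mathcal T}_n\text{ detects all $N$ with precision }\rho\big)\ \le\ \alpha+\epsilon .$$

*(b) For large $n$ there are mean vectors $\mu_n$ with exactly one changepoint satisfying (1), such that*
$$\limsup_{n\to\infty}\ \mathbb P_{\mu_n}\big(\hat{\mathcal T}_n\text{ detects it with precision }\rho\big)\ \le\ 1-\frac{1-\alpha-\epsilon}{N}\ <\ 1 .$$

*In both cases, the segments adjacent to these changepoints have lengths of order $d_n$.*

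We describe the example behind the value $\sqrt3$. Take segments with lengths proportional to $1,5,25,\dots$ and jumps of alternating sign, all with the same energy $E$. A segmentation that detects every jump must choose an offset within each cell. The relative offsets are bounded, so they cannot keep increasing. In a long cascade we therefore find two consecutive estimates for which the second offset is at most slightly larger than the first.

Rescale so that the two changepoints are at $0$ and $1$. The hardest case is that of equal relative offsets, with estimates at $y/2$ and $1+5y/2$. Replace the signal by its average on $(y,\,2+4y]$. In the modified signal, both estimates belong to the closed cell of the changepoint $y$. The squared distance between the two signals is
$$\tfrac65E^2\,H(1-y,\,1+4y)\ \le\ \tfrac23E^2,$$
with equality at $y=\frac16$. If $\frac23E^2<2\log(n/\delta)$, then one cascade can be hidden among about $n/\delta$ modified copies. This gives the threshold $E^2=3\log(n/\delta)$.

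The example relies on nuisance changepoints, which both Verzelen et al. (2023) and Jang and Walther (2024) allow. We leave open the exact constant for detecting polynomially many changepoints simultaneously with a valid segmentation.

## A Proofs

We write $\|\cdot\|$ for the $L^2$ norm and set $H(a,b)=0$ if $ab=0$. The function $H$ is concave and nondecreasing, and its two partial derivatives sum to at most one.

### A.1 An algebraic lemma

The upper and lower bounds meet because both rest on the following lemma.

**Lemma A.1.** *Let $w\in[\frac12,1)$, $\lambda=\lambda_w$, $\sigma=\sigma_w$ and $q_w=\frac{1+w^2}{w(1-w)}$. Note that $q_w>4$ and $q_{1/2}=5$.*

*(a) For all $a,b>0$,*
$$\frac1{(1-\sigma)a}+\frac1{(1-\sigma)a+\sigma b}\ \le\ \lambda\Big(\frac1a+\frac1b\Big),$$
*with equality if $b=q_wa$.*

*(b) $\dfrac1{1-\sigma}+\dfrac1{1-\sigma+2\rho_w}=\lambda$.*

*(c) $\lambda(1+1/q_w)\,H(1-y,\,1-y+q_wy)\le1$ for $y\in[0,\sigma]$. If $w=\frac12$, this holds for all $y\in[0,1]$.*

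**Proof.** By (2), $\lambda(1-\sigma)=1+w^2$ and $\lambda\sigma=(1-w)^2$. So (a) is equivalent to
$$\frac1{(1-\sigma)a+\sigma b}\le\frac{w^2}{(1-\sigma)a}+\frac{(1-w)^2}{\sigma b}.$$
This is the Cauchy–Schwarz inequality. Equality holds when $(1-\sigma)a/w=\sigma b/(1-w)$, that is, when $b=q_wa$.

Part (b) follows from $1-\sigma+2\rho_w=(1-\sigma)/w^2$.

For (c), the function $F(y)=\frac1{1-y}+\frac1{1-y+q_wy}$ is convex on $[0,1)$, and $F(\sigma)=\lambda(1+1/q_w)$ by (a). Since $1-\sigma+q_w\sigma=(1-\sigma)/w$,
$$F'(\sigma)=\frac{1-(q_w-1)w^2}{(1-\sigma)^2}=-\frac{(2w-1)(1+w^2)}{(1-w)(1-\sigma)^2}.$$
This is nonpositive, and it vanishes for $w=\frac12$. Hence $F\ge F(\sigma)$ on the stated ranges. The case $y=1$ is trivial. ∎

### A.2 Proof of Theorem 2.1

Put $D=\lceil8M^2/(\sigma\eta)\rceil$. For $d=2^j\le n$, $j\in\mathbb Z$, call the intervals $(id,(i+1)d]\subset(0,n]$ the $d$-bins. Let $\Omega$ be the event that
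$$\Big|\int\phi Z\Big|\le c(d)\|\phi\|$$
for every such $d$ and every $\phi$ in the span of the indicators of at most $D$ consecutive $d$-bins.

**Lemma A.2.** *If $B$ is large enough, then $\mathbb P(\Omega)\ge1-\alpha$.*

**Proof.** For each $d$ it suffices to consider at most $n/d$ spans. We have $\operatorname{Var}(\int\phi Z)\le\|\phi\|^2$ for every $\phi$. So the squared norm of the projection of $Z$ on a span is stochastically at most $\chi^2_D$. Chernoff's bound with parameter $t=\frac{1+\gamma/2}{2(1+\gamma)}\in(\frac14,\frac12)$ gives
$$\mathbb P\big(\chi^2_D>c(d)^2\big)\le(1-2t)^{-D/2}(d/n)^{1+\gamma/2}(\alpha/e)^{B/4}.$$
Multiply by $n/d$ and sum over dyadic $d\le n$. The result is at most $\alpha e^{-B/4}$ times a constant that depends only on $\gamma$ and $D$. ∎

A *probe of size $h$* is a pair of intervals $(m-r_-,m]$ and $(m,m+r_+]$ in $(0,n]$, with $0\le r_\pm\le Mh$, that are $\eta\omega(h)$-flat at heights $\ell_-$ and $\ell_+$ satisfying (ii). Its *weight* is $\lambda H(r_-,r_+)/h$. It is *null* if $\mu$ is constant on the union of the two intervals.

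**Lemma A.3.** *Let $B$ be large enough. On $\Omega$, no null probe has weight at least $1-6\eta$. Nor are there two abutting null probes with total weight at least $1-6\eta$ whose sizes differ by a factor of at most $M/\sigma$.*

**Proof.** Suppose otherwise. Let $h_i$ be the sizes of the one or two probes, let $h$ be the smallest, and take a dyadic $d\in(\eta h/2,\eta h]$. The probes cover an interval of length at most $4M^2h/\sigma\le Dd$. Since $1\le h_i/d\le2M/(\sigma\eta)$, for large $B$ we have $(1-\eta)c(d)\le c(h_i)\le c(d)$.

Shrink the two intervals of probe $i$ to the largest unions of $d$-bins they contain. Call these $J_-$ and $J_+$, and put $H_i=H(|J_-|,|J_+|)$. Shrinking lowers $H$ by at most $2d\le2\eta h_i$. Using $\lambda\le2$, we get
$$S:=\sum_i\frac{H_i}{h_i}\ \ge\ \frac{1-6\eta}\lambda-4\eta\ \ge\ \frac{1-14\eta}{\lambda}\ \ge\ \frac14 .$$
Define
$$\phi_i=\operatorname{sign}(\ell_+-\ell_-)\,\frac{H_i}{\sqrt{h_i}}\Big(\frac{1_{J_+}}{|J_+|}-\frac{1_{J_-}}{|J_-|}\Big),$$
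with $\phi_i=0$ if $H_i=0$. Then $\|\phi_i\|^2=H_i/h_i$ and $\int\phi_i\mu=0$. Flatness and (ii) give
$$\int\phi_iZ=\int\phi_iY\ \ge\ (1+\gamma)\sqrt\lambda\,\frac{H_i}{h_i}\,c(h_i)-\eta\,c(h_i).$$
The $\phi_i$ have disjoint supports. Applying the definition of $\Omega$ to $\sum_i\phi_i$ yields
$$\sqrt S\ge(1+\gamma)(1-\eta)\sqrt\lambda\,S-2\eta .$$
Dividing by $\sqrt S$ gives $1\ge(1+\gamma)(1-15\eta)-4\eta\ge1+\gamma-34\eta$. This contradicts $\eta\le\gamma/100$. ∎

Now consider a kept triplet. If $A_-<2h$, then $a\le\tilde a<2h<\tilde b\le b$, and the mirror statement holds if $A_+<2h$. So in all three cases of Section 2.2, the intervals $(m-\tilde a,m]$ and $(m,m+\tilde b]$ form a probe of size $h=H(\tilde a,\tilde b)$, and
$$G_-\ge(1-\eta)\tilde a,\qquad G_+\ge(1-\eta)\tilde b,\qquad-\sigma\tilde a\le u\le\sigma\tilde b.\tag{7}$$

For $\theta\in[\sigma,1-\sigma]$ we define two smaller probes of size $h$.

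- The *right probe* has $r_+=\theta\tilde b$ and $r_-=(\theta\tilde b-u)\wedge\tilde a$. It lies in $(2x-t,t]$ whenever $t\ge m+\theta\tilde b$.
- The *left probe* has $r_-=\theta\tilde a$ and $r_+=(\theta\tilde a+u)\wedge\tilde b$. It lies in $(t,2x-t]$ whenever $t\le m-\theta\tilde a$.

**Lemma A.4.** *Both probes have weight at least $(\theta-\sigma)/(1-2\sigma)$.*

**Proof.** The weights are nonnegative and concave in $\theta$. So it suffices to show that $1/r_-+1/r_+\le\lambda/h$ at $\theta=1-\sigma$. By symmetry assume $\tilde a\le\tilde b$, so that $0\le u\le\sigma\tilde b$. Recall that $\sigma\le\frac16$ and $\lambda\ge\frac32$.

For the right probe, $r_-\ge\frac23\tilde a$ and $r_+\ge\frac56\tilde b$, which gives the claim.

For the left probe, $r_-=(1-\sigma)\tilde a$ and $r_+=(1-\sigma)\tilde a+u$. If $u=\sigma\tilde b$, apply Lemma A.1(a). If $u=2\rho_wh$, apply Lemma A.1(b) and $\tilde a\ge h$. If $u=0$, then $\tilde a=2h$ and $1/r_-+1/r_+\le6/(5h)$. ∎

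We now show that STS has no spurious point on $\Omega$.

Suppose first that a reported point $x$ lies in no cell. Then $\mu$ is constant on $(0,2x]$ or on $(2x-n,n]$. Hence the left or the right probe at $\theta=1-\sigma$ is null. It has weight at least one, which contradicts Lemma A.3.

By (7), the reported points are strictly ordered in the same way as the midpoints. So if a cell contains two points, it contains the points $x<x'$ of two consecutive kept triplets, and (5) holds for some $t$. Put
$$\theta=(t-m)^+/\tilde b,\qquad\theta'=(m'-t)^+/\tilde a'.$$
By (7),
$$\theta\tilde b+\theta'\tilde a'\ \ge\ m'-m\ \ge\ (1-\eta)(\tilde b\vee\tilde a').\tag{8}$$
In particular $\theta+\theta'\ge1-\eta$.

If $\theta\ge1-\sigma-\eta$, then the right probe of the first triplet at $1-\sigma-\eta$ is null. Its weight is at least $1-2\eta$, which is impossible. The same argument applies to $\theta'$.

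Therefore $\theta$ and $\theta'$ both lie in $(\sigma,1-\sigma-\eta)$. Now (8) gives $\tilde b\wedge\tilde a'\ge\sigma(\tilde b\vee\tilde a')$, so $h$ and $h'$ differ by a factor of at most $M/\sigma$. The right probe of the first triplet at $\theta$ and the left probe of the second at $\theta'$ are null, and they abut at $t$. By Lemma A.4 their total weight is at least
$$\frac{\theta+\theta'-2\sigma}{1-2\sigma}\ge1-2\eta .$$
This contradicts Lemma A.3. ∎

### A.3 Proof of Theorem 3.1

Fix $\tau=\tau_k\in\mathcal S$ and write $\delta=\delta_k$. The *reference triplet* is $(\tau-a,\tau,\tau+b)$, where
$$a=(\tau_k-\tau_{k-1})\wedge(M-1)\delta,\qquad b=(\tau_{k+1}-\tau_k)\wedge(M-1)\delta .$$
It satisfies (i), its size obeys $\delta/2\le h<\delta$, and
$$|\mu_{\tau+1}-\mu_\tau|\sqrt h\ge\sqrt{1-1/M}\,E_k .$$

Let $\Omega_k$ be the event that $|\int_JZ|\le\frac\zeta2\omega(h)$ for all intervals $J\subset(\tau-a,\tau+b]$. Since $a+b\le2Mh$, the maximal inequality for Gaussian partial sums gives, for large $B$,
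$$\mathbb P(\Omega_k^c)\le2\exp\Big(-\frac{\zeta^2c(h)^2}{64M}\Big)\le\alpha(\delta/n)^\beta,\qquad\beta:=\frac{\zeta^2}{32M}.$$
It remains to show that STS detects $\tau$ with precision $\rho$ on $\Omega\cap\Omega_k$. We work on this event.

*Step 1: the reference triplet is a candidate.* Condition (iii) follows from the definition of $\Omega_k$. So does
$$|\ell_+-\ell_-|\sqrt h\ge\sqrt{1-1/M}\,E_k-\tfrac\zeta2c(h).$$
Moreover $c(h)\le\sqrt{2(1+\gamma)\log(n/\delta)}+\sqrt{(B+4)\log(e/\alpha)}$. Hence (4) and (6) imply (ii) if $B'$ is large enough.

*Step 2: no candidate of size $h'\le2Mh$ has its midpoint in $[\tau+\eta h,\ \tau+b-\eta h]$ or in $[\tau-a+\eta h,\ \tau-\eta h]$.* Suppose that one does, and put $r=\eta h/M$.

If $h'\le r$, then by (i) the candidate lies within one segment of $\mu$. It is a null probe of weight $\lambda$, contrary to Lemma A.3.

If $h'>r$, let $W=\int_{m'}^{m'+r}Y-\int_{m'-r}^{m'}Y$. Then $|W|\le\zeta\omega(h)$ on $\Omega_k$. On the other hand, (ii) and (iii) give
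$$|W|\ \ge\ \Big(\frac r{h'}-2\zeta\Big)\omega(h')\ \ge\ \frac{\eta}{4M^2}\,\omega(r)\ \ge\ \frac{\eta}{4M^2}\sqrt{\frac\eta M}\ \omega(h)\ \ge\ 5\zeta\omega(h).$$
This is again a contradiction.

*Step 3: some kept triplet has $h'\le h$ and $|m'-\tau|<\eta h$.* This is clear if the reference triplet is kept. Otherwise some kept triplet with $h'\le h$ is not separated from it. Suppose that $m'\ge\tau+\eta h$, the other side being symmetric.

By Step 2, $m'-\tau>(1-\eta)b$. Since the triplets are not separated, it follows that $a'>b$ and $m'-\tau<(1-\eta)a'$. Hence $(\tau-\eta h,\tau+\eta h]\subset(s',m']$.

Let $W=\int_\tau^{\tau+\eta h}Y-\int_{\tau-\eta h}^\tau Y$. Flatness of $(s',m']$ gives $|W|\le2\zeta\omega(h)$. Conditions (ii) and (iii) for the reference triplet give $|W|\ge(\eta-2\zeta)\omega(h)$. This contradicts $4\zeta<\eta$.

*Step 4: the point $x'$ reported for this triplet detects $\tau$.* First,
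$$|x'-\tau|<\eta h+\rho_wh'\le(\rho_w+\eta)\delta\le\rho\delta .$$
We must also show that $x'\in V_k$. By symmetry assume $u'\ge0$. Then $x'-\tau>-\eta h>-a/2$, so it suffices to prove
$$u'/2\le5b/12,\tag{9}$$
which gives $x'-\tau<(\eta+\frac5{12})b<b/2$. Since $\rho_w\le\frac54$, (9) holds if $u'=0$ or $h'\le b/3$.

So assume $u'>0$ and $b<3h'$. Then $h<3h'$, $b<3a$ and $\omega(h)\le2\omega(h')$. We claim that
$$A'_-\ \ge\ r:=\min\{2h',\ 0.9a\}.\tag{10}$$
Clearly $r\le m'$. We check the other two requirements in the definition of $A'_-$.

First, $G'_-\ge0.9a$. Otherwise the preceding kept triplet has $m'-m''<0.9a$. Separation gives $h''\le b''\le a\le Mh$ and $m'-m''\ge(1-\eta)h'\ge2\eta h$. Then $m''\in[\tau-a+\eta h,\ \tau-\eta h]$, which Step 2 excludes.

Second, $(m'-r,m']$ is $\eta\omega(h')$-flat at height $\ell'_-$. The interval $(m'-\frac34h',\,m'-\frac14h']$ lies both in $(s',m']$ and in $(\tau-a,\tau]$. Applying (iii) and $\Omega_k$ to it gives
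$$|\ell'_--\mu_\tau|\le4\zeta\omega(h')/h'.$$
Split any interval $J\subset(m'-r,m']$ at $m'-h'/4$. By (iii), the right part contributes at most $\zeta\omega(h')$ to $|\int_J(Y-\ell'_-)|$. The left part lies in $(\tau-a,\tau]$ and has length at most $2h'$, so it contributes at most $\frac\zeta2\omega(h)+8\zeta\omega(h')$. The total is at most $10\zeta\omega(h')\le\eta\omega(h')$. This proves (10).

Since $u'>0$, we have $\tilde a'=A_-'<2h'$. Thus (10) gives $\tilde a'\ge0.9a$, and
$$\frac1{\tilde b'}=\frac1{h'}-\frac1{\tilde a'}\ \ge\ \frac1h-\frac{10}{9a}=\frac1b-\frac1{9a}\ \ge\ \frac2{3b}.$$
Therefore $u'/2\le\sigma\tilde b'/2\le b/8$. This proves (9) and the theorem. ∎

*Integer estimates.* Suppose that only triplets with $h\ge1/\eta$ are used. Rounding then changes $2x$ by at most $\eta h$, and the points remain strictly ordered. In Appendix A.2, the outer interval of each probe must be shortened by at most $\eta h$. This lowers its weight by at most $2\eta$. The total weight is still at least $1-6\eta$, so Lemma A.3 applies. In the proof above, the reference triplet is available when $\delta\ge2/\eta$, and Step 4 leaves room for a further error of $\eta h$.

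### A.4 Proof of Theorem 3.2

Let $w$ solve $\rho_w=\rho\wedge\frac54$, and write $\lambda=\lambda_w$, $\sigma=\sigma_w$ and $\lambda_0=C^2/2<\lambda$. For step functions of a real variable, we define energy, cells and detection as in Section 1.1.

Given a step function $f$, a *decoy* is a function $g$ together with rationals $s<m<e$ such that

- $g=f$ outside $(s,e]$, and $g$ is constant on $(s,m]$ and on $(m,e]$;
- $\|g-f\|^2<1$;
- the squared energy $(g(e)-g(m))^2H(m-s,e-m)$ is less than $\lambda_0$.

The decoy *catches* a pair of points if both lie in the open interval $(\frac{s+m}2,\frac{m+e}2)$.

**Lemma A.5.** *There are rationals $0<t_0<\dots<t_{J+1}$, a step function $f$ on $(t_0,t_{J+1}]$ whose changepoints $t_1,\dots,t_J$ all have squared energy $\lambda_0$, and finitely many decoys $g_1,\dots,g_R$ with the following property. If a set detects $t_1,\dots,t_J$ with precision $\rho$, then some decoy catches two of its points.*

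**Proof.** Call a real triplet $s<m<e$ in the interior of the domain *good* if the least squares fit to $f$ by constants on $(s,m]$ and $(m,e]$ has squared error less than $1$ and squared energy at most $\lambda_0$.

A good triplet yields a decoy that catches every pair in the *closed* interval $[\frac{s+m}2,\frac{m+e}2]$. To obtain it, reduce the fitted jump slightly, move $s$ slightly to the left and $e$ slightly to the right, and perturb the three points to rational values.

*The cascade.* If $\rho\ge\frac54$, put $\bar y=1$ and $q=5$. Otherwise put $\bar y=\sigma$ and take a rational $q\ge4$ close to $q_w$. By Lemma A.1(c) and $\lambda_0<\lambda$,
$$\lambda_0(1+1/q)\,H(1-y,\,1-y+qy)<1\qquad\text{for all }y\in[0,\bar y].\tag{11}$$

For $k\in\mathbb Z$ let $t_k=q^k$, and let $f=c_0(-1)^kq^{-k/2}$ on $(t_k,t_{k+1}]$. The map $g\mapsto-\sqrt q\,g(q\,\cdot)$ preserves distances and energies, and it fixes $f$. So all changepoints have the same energy, and we choose $c_0$ to make its square $\lambda_0$.

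Write a point in the cell of $t_k$ as $x_k=t_k+v_k(t_{k+1}-t_k)/2$, where $v_k\in[-1/q,1]$. Put $y_k=v_k^+\wedge\bar y$.

*Decoys for one pair.* Translate and rescale isometrically so that $t_{k-1},t_k,t_{k+1},t_{k+2}$ become $-1/q,\ 0,\ 1,\ 1+q$. The jumps at $0$ and $1$ have opposite signs, and their squares are $\lambda_0(1+q)$ and $\lambda_0(1+1/q)$. The two points become $v_k/2$ and $1+qv_{k+1}/2$. Consider the triplets
$$(0,\ y,\ 2-y+qy)\quad\text{for }0<y\le\bar y,\qquad\qquad(-1/q,\ 0,\ 2)\quad\text{for }y=0 .$$

In each case the squared error is the left side of (11). For $y>0$, the fitted jump is no larger than the jump at $1$, and the two pieces have lengths at most $1$ and $q$. So the squared energy is at most $\lambda_0$. For $y=0$, the squared energy is
$$\lambda_0(1+q)\Big(1-\frac1{2\sqrt q}\Big)^2H(1/q,2)\ \le\ \lambda_0\Big(1+\frac1q\Big)\Big(1-\frac1q\Big)\ \le\ \lambda_0,$$
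since $q\ge4$. Hence all these triplets are good.

Their closed intervals are $[y/2,\,1+qy/2]$ for $y>0$ and $[-1/(2q),\,1]$ for $y=0$. Taking $y=y_k$, we see that $(x_k,x_{k+1})$ is caught whenever $v_{k+1}\le y_k$.

The pairs $(v_k,v_{k+1})$ satisfying this inequality form a compact subset of $[-1/q,1]^2$, and each decoy catches an open set of pairs. So there are $\xi>0$ and finitely many decoys that catch all pairs with
$$v_{k+1}\le y_k+\xi .$$
By self-similarity, the same $\xi$ works for every $k$. The decoys can be chosen to alter $f$ only within $(t_{k-2},t_{k+3})$, and only within $(t_{k-2},t_{k+2})$ if $\bar y<1$.

*Iterating.* Take $J\ge4+1/\xi$, restrict $f$ to $(t_0,t_{J+1}]$, and use these decoys for $k=2,\dots,J-2$. Suppose that $x_1,\dots,x_J$ detect the changepoints and that no pair is caught. Then $v_{k+1}>y_k+\xi$ for each such $k$, so $y_{k+1}\ge(y_k+\xi)\wedge\bar y$. Hence $y_{J-2}=\bar y$ and
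$$v_{J-1}>\bar y .$$
If $\rho\ge\frac54$, this contradicts $v_{J-1}\le1$ and the proof is complete.

*The last segment when $\rho<\frac54$.* Redefine $t_{J+1}=t_J+Q(t_J-t_{J-1})$ for a large integer $Q$. Adjust the last height of $f$ so that $t_J$ still has squared energy $\lambda_0$. The decoys chosen so far alter $f$ only to the left of $t_J$, so they remain decoys after the same adjustment.

Rescale so that $t_{J-1}=0$ and $t_J=1$. The precision requirement and $v_{J-1}>\sigma$ give
$$\sigma/2<x_{J-1}<x_J\le1+\rho .$$
The triplet $(0,\ \sigma,\ 2+2\rho-\sigma)$ has closed interval $[\sigma/2,\,1+\rho]$. By Lemma A.1(b), its squared error is
$$\lambda_0(1+1/Q)\,H(1-\sigma,\,1-\sigma+2\rho)=(1+1/Q)\,\lambda_0/\lambda,$$
which is less than $1$ for large $Q$. Its squared energy is at most $\lambda_0(1+1/Q)\sigma\le\lambda_0$. So it is good, and one further decoy catches $(x_{J-1},x_J)$. ∎

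*The mean vectors.* Extend $f$ and the decoys by zero to $(0,P]$, where $P>t_{J+1}$ is an integer. There are finitely many decoys, so we can fix $\chi>1$ and $\vartheta\in(0,1)$ such that, for each decoy, $\chi^2\|g_j-f\|^2\le1-\vartheta$ and $\chi^2$ times its squared energy is less than $\lambda_0$.

Let $d\sim d_n$ be an integer multiple of the denominators of all breakpoints, and put $L=\log(n/d)$. To each $g\in\{f,g_1,\dots,g_R\}$ we associate the *block*
$$\Big(\chi\sqrt{2L/d}\ g(i/d)\Big)_{i=1,\dots,Pd}.$$
Passing to blocks multiplies squared distances and squared energies by $2\chi^2L$.

Choose an integer $r$ with $(1-1/R)^r\le\epsilon$ and set $N=rJ$. Divide the sequence into $r$ groups of $n'=\lfloor n/(rPd)\rfloor$ blocks, and give the remaining observations mean zero. Note that $\log n'=L+O(1)$.

Give the blocks i.i.d. labels $\mathbf j=(j_i)$, uniform on $\{1,\dots,R\}$. Independently, choose one block uniformly from each group, and call these $\mathbf I=(I_1,\dots,I_r)$. Let $\nu(\mathbf j)$ be the vector whose $i$th block is that of $g_{j_i}$. Let $\mu(\mathbf j,\mathbf I)$ be the same vector with the blocks $I_1,\dots,I_r$ replaced by that of $f$.

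Next we roughen these vectors. Call an interval *protected* if it is one of the two pieces of a decoy or one of the $J+1$ segments of a copy of $f$. Add a perturbation of sup norm at most $n^{-2}$ that is constant on each protected interval and makes every integer not interior to such an interval a changepoint. Call the resulting vectors $\nu^*$ and $\mu^*$. Roughening changes the law of the data by at most $n^{-3/2}$ in total variation.

For large $n$, the vector $\mu^*$ has three kinds of changepoints.

- The $N$ copies of $t_1,\dots,t_J$ have squared energy $(\chi^2C^2+o(1))L$, and $\log(n/\delta_k)=L+O(1)$. They satisfy (1).
- The midpoints of the decoys have squared energy at most $C'L$ for some $C'<C^2$, and again $\log(n/\delta_k)=L+O(1)$. They do not satisfy (1).
- All other changepoints have $\delta_k=1$ and energy $o(\sqrt{\log n})$. They do not satisfy (1).

*The copies of $f$ are hidden.* Let $\mathbb P$ be the law of $(Y,\mathbf j)$ when the mean is $\nu(\mathbf j)$. Let $\mathbb Q$ be the law of $(Y,\mathbf j,\mathbf I)$ when the mean is $\mu(\mathbf j,\mathbf I)$. Given $\mathbf j$, the groups are independent under both laws. The likelihood ratio for the data in one group is
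$$\bar U=\frac1{n'}\sum_{i=1}^{n'}U_i,\qquad U_i=\exp(s_iX_i-s_i^2/2),\qquad s_i^2\le2(1-\vartheta)L,$$
where the $X_i$ are i.i.d. $N(0,1)$ under $\mathbb P$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iW_i|^{1+\vartheta}\le2\sum_i\mathbb E|W_i|^{1+\vartheta}$ for independent centered $W_i$ and $0\le\vartheta\le1$. Here
$$\mathbb E|U_i-1|^{1+\vartheta}\le1+\mathbb EU_i^{1+\vartheta}\le2e^{\vartheta(1-\vartheta^2)L}.$$
Therefore, uniformly in $\mathbf j$,
$$\mathbb E|\bar U-1|^{1+\vartheta}\le4(n')^{-\vartheta}e^{\vartheta(1-\vartheta^2)L}=O(e^{-\vartheta^3L})\to0 .$$
Since $r$ is fixed, the total variation distance between the laws of $(Y,\mathbf j)$ under $\mathbb P$ and $\mathbb Q$ tends to zero. Any independent randomization used by $\hat{\mathcal T}_n$ can be included in $Y$.

*Proof of (a).* Let $\mathcal A$ be the event that, in some block $i$, the rescaled decoy $g_{j_i}$ catches two points of $\hat{\mathcal T}_n$. This event depends only on $(Y,\mathbf j)$. When the mean is $\nu^*(\mathbf j)$, it implies that a cell contains two estimates. Validity gives $\mathbb P(\mathcal A)\le\alpha+o(1)$, and hence $\mathbb Q(\mathcal A)\le\alpha+o(1)$.

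Let $\mathcal D$ be the event that all $N$ copies of $t_1,\dots,t_J$ are detected with precision $\rho$. It depends only on $(Y,\mathbf I)$. Under $\mathbb Q$, the labels $j_{I_1},\dots,j_{I_r}$ do not affect the data, so they are i.i.d. uniform and independent of $(Y,\mathbf I)$. On $\mathcal D$, Lemma A.5 provides for each of these $r$ blocks at least one value of its label that would cause $\mathcal A$. Thus
$$\mathbb Q(\mathcal D\setminus\mathcal A)\le(1-1/R)^r\le\epsilon ,$$
and so $\mathbb Q(\mathcal D)\le\alpha+\epsilon+o(1)$. Some value of $(\mathbf j,\mathbf I)$ gives $\mathcal D$ at most this average probability. The corresponding vector $\mu^*$ proves (a).

*Proof of (b).* Under the vector from (a), one of the $N$ changepoints is missed with probability at least $(1-\alpha-\epsilon-o(1))/N$. Roughen the vector again, now protecting only the two segments adjacent to this changepoint. Its cell is unchanged and it still satisfies (1). Every other changepoint now has $\delta_k=1$ and energy $o(\sqrt{\log n})$, so it does not satisfy (1). The law of the data changes by $o(1)$ in total variation, and (b) follows. ∎
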